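# A SHORT COMPLEXITY PROOF FOR AN ACTIVE-SET METHOD WITH CUBIC REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birgin and Martínez proposed an active-set method for linearly constrained minimization that reaches a target objective value or an ε-approximate first-order stationary point with $O(\varepsilon^{-3/2})$ evaluations. Their hypotheses are Lipschitz-type bounds on Taylor remainders and approximate stationarity of the leaving-face steps. We give a short, self-contained proof for the same method under the same hypotheses. A change of sign in one coordinate replaces the characterization of global minimizers of cubic models, and a single inequality then controls the regularization parameter in both kinds of iteration. Read literally, the original statement also counts iterations after the tolerance has been met, and asserts that the whole sequence of projected gradients tends to zero. We disprove these two stronger assertions with a quadratic on a cube. When the objective values are bounded below, convergence holds along a subsequence with bounded gaps.

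**Key words.** Linear constraints, active-set methods, cubic regularization, evaluation complexity.

**AMS subject classifications.** 90C30, 65K05, 90C60.

## 1. Introduction.

We are concerned with the problem

$$\text{Minimize } f(x) \text{ subject to } x\in D=\{x\in\mathbb R^n \mid (a^i)^Tx\le b_i,\ i=1,\dots,q\}, \tag{1}$$

where $f$ is twice continuously differentiable and possibly nonconvex. Algorithm 4.1 of Birgin and Martínez [4] takes regularized Newton steps inside the current face of $D$ while that face is promising, and otherwise takes a regularized step over all of $D$. Their main result [4, Thm. 4.1] concerns the iterations $k$ at which

$$f(x^k)>f_{\rm target}\quad\text{and}\quad \|g_P(x^{k+1})\|\ge\varepsilon, \tag{2}$$

where $g_P$ is the projected gradient. It bounds their number by $\lfloor (q+2)B\rfloor$, with an explicit $B=O(\varepsilon^{-3/2})$, and it bounds the evaluations per iteration. It also states that $g_P(x^k)\to0$ if the objective values are bounded below. (All references to [4] are to the manuscript of April 24, 2017.)

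This statement needs correction before it can be proved. We show that (2) holds for at most $(q+2)\lceil B\rceil$ *consecutive* iterations, which is the complexity of reaching the tolerance. We obtain the same bound on evaluations per iteration as [4], and convergence along a subsequence with gaps at most $q+2$. Each change is needed: Section 4 shows that the total count may be infinite, that the full limit may fail, and that the bound cannot always be rounded down. When $q\ge n$ and $B\ge n+1$, we recover the number $\lfloor (q+2)B\rfloor$ itself as a bound on consecutive iterations.

The proof in [4] analyzes the two kinds of iteration separately, through six lemmas and parts of two theorems, and joins the results by a case analysis. Its delicate point is that the regularization parameter may grow merely because trial points fall outside the face. To control this growth, an auxiliary boundary point is identified as the global minimizer of a further cubic model. This uses the characterization in [6, Thm. 3.1] and the monotone correspondence between quadratic and cubic regularization parameters.

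We observe that much less suffices. The boundary step only has to give a *nonpositive value to the model of the preceding trial*, and this can be checked coordinate by coordinate. The further model, the characterization, and the correspondence are then unnecessary. Moreover, a nonpositive model value is exactly what leaving-face trials satisfy, so one lemma covers both kinds of iteration. Beyond calculus, we use only the diagonalization of symmetric matrices and the nonexpansiveness of projections onto closed convex sets.

Several ingredients come from earlier work. Comparing a decrease of order $\|s\|^3$ with a new gradient of order $\|s\|^2$ goes back to Nesterov and Polyak [8]; see [7, 1] for convex and box constraints. The idea of examining blocks of $q+2$ iterations and the use of nonexpansiveness are taken from [4]. Choosing signs in diagonal coordinates is a familiar device for trust-region problems [2]. For cubic models, the sign property we use appears in Carmon and Duchi [5, Lemma 2.3], where it is deduced from the characterization of global minimizers. Birgin, Grapiglia, and Marcondes [3] analyze different active-set methods on boxes. Their Theorem 2.5 is also phrased in terms of the first iterate that meets the tolerance, and it has the factor $n+1$ that appears in Corollary 3.1 below.

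Section 2 recalls the method and its hypotheses. Section 3 contains the proof, Section 4 the counterexample, and Section 5 some final remarks.

**Notation.** We write $g=\nabla f$ and $H=\nabla^2f$. The norm is Euclidean, and $P_C$ is the projection onto a closed convex set $C$. For $x\in D$, the face $F(x)$ consists of the points of $D$ with exactly the same active constraints as $x$, and $S(x)$ is the linear subspace parallel to it. A face $F$ has closure $\bar F$ and boundary $\partial F=\bar F\setminus F$.

## 2. Active-set algorithm for linear constraints.

For $x\in D$, with $F=F(x)$ and $S=S(x)$, the projected gradient and its counterpart within the face are

$$g_P(x)=P_D(x-g(x))-x,\qquad \bar g(x)=P_{\bar F}(x-P_Sg(x))-x .$$

At the iterate $x^k$, the method uses the models

$$T_k(s)=g(x^k)^Ts+\tfrac12 s^TH(x^k)s,\qquad m_k(s,\rho)=T_k(s)+\rho\|s\|^3$$

and the descent test

$$f(x^k+s)\le f(x^k)-\alpha\|s\|^3. \tag{3}$$

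We now state Algorithm 4.1 of [4] with its two subroutines written out. A *trial* is a pair $(\rho,s)$ computed at Step 2 or Step 4.

**Algorithm 2.1.** The data are $x^0\in D$, $\alpha>0$, $r\in(0,1)$, $\tau_2\ge\tau_1>1$, $M>\rho_{\min}>0$, and an integer $J\ge0$. Start with $k=0$.

**Step 1.** Let $F=F(x^k)$ and $S=S(x^k)$. If

$$\|\bar g(x^k)\|\ge r\|g_P(x^k)\|, \tag{4}$$

the iteration is *inner*: go to Step 2. Otherwise it is *leaving*: go to Step 4.

**Step 2.** Try the following values of $\rho$ in turn: first $0$, which is omitted if $T_k$ has no minimizer on $S$; next a number in $[\tau_1\rho_{\min},\tau_2\rho_{\min}]$; thereafter the preceding value times a factor in $[\tau_1,\tau_2]$. For each value, compute a global minimizer $s$ of $m_k(\cdot,\rho)$ on $S$.

- **Step 2.1.** If $x^k+s\notin F$, discard the trial without testing (3). If it is one of the first $J$ trials, choose, when possible, a point $w\in\partial F$. If $f(w)<f(x^k)$, set $x^{k+1}=w$ and go to Step 6.
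- **Step 2.2.** If $x^k+s\in F$, test (3). Go to Step 3 if it holds, and discard the trial if it fails.

**Step 3.** Go directly to Step 5 unless $\rho>M$ and the current trial has an immediate predecessor $(\rho',v)$ with $x^k+v\notin F$. In that case, let $H_S$ be the restriction of $P_SH(x^k)$ to $S$, and compute

$$\sigma\in\big[\,3\rho'\|v\|,\ 3\rho\|s\|\,\big),\qquad u=-(H_S+\sigma I)^{-1}P_Sg(x^k) \tag{5}$$

such that $x^k+u\in\partial F$. If $f(x^k+u)<f(x^k)$, set $x^{k+1}=x^k+u$ and go to Step 6. Otherwise go to Step 5.

**Step 4.** Starting with $\rho=0$, compute $s$ such that $x^k+s\in D$ and $m_k(s,\rho)\le0$. As long as (3) fails, replace $\rho$ by $\max\{\rho_{\min},\tau\rho\}$, with $\tau\in[\tau_1,\tau_2]$, and compute a new such $s$.

**Step 5.** Accept the current trial: $\rho_k=\rho$, $s^k=s$, and $x^{k+1}=x^k+s^k$.

**Step 6.** Increase $k$ by one and return to Step 1.

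Like [4, Thm. 4.1], our results concern a sequence that the algorithm has generated, however its trial points were computed. The hypotheses are that the following hold for some constants $L>0$ and $\theta>0$. Gradients of $m_k$ are taken with respect to $s$.

**Assumption A1.** *For every $s$ tested in (3), and for $s=u$ at Step 3,*

$$f(x^k+s)\le f(x^k)+T_k(s)+L\|s\|^3 .$$

**Assumption A2.** *At every inner iteration that executes Step 5,*

$$\|P_Sg(x^{k+1})\|\le(L+3\rho_k)\|s^k\|^2 .$$

**Assumption A3.** *At every leaving iteration,*

$$\|g(x^{k+1})-\nabla T_k(s^k)\|\le L\|s^k\|^2, \tag{6}$$

$$\|P_D(x^{k+1}-\nabla m_k(s^k,\rho_k))-x^{k+1}\|\le\theta\|s^k\|^2. \tag{7}$$

These are the hypotheses of [4, Thm. 4.1], written for (1). In particular, the Taylor bound is applied to $u$ in [4] as well, in the proof of Lemma 2.2 there. Condition (7) prescribes how accurately the leaving subproblem is solved. The other conditions follow from Taylor's formula if $H$ is $2L$-Lipschitz on $D$; for A2 one also uses $P_S\nabla m_k(s^k,\rho_k)=0$.

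The assumptions remain true when $L$ is increased, so we choose $L$ with

$$L+\alpha\ge\rho_{\min}. \tag{8}$$

This normalization is implicit in the bounds on $\rho_k$ in [4]. The constants of [4, Thm. 4.1] are then

$$\rho_{\max}=\max\{M,\tau_2(L+\alpha)\},\qquad c=\max\Big\{L+3\tau_2(L+\alpha)+\theta,\ \frac{L+3\rho_{\max}}{r}\Big\}.$$

## 3. Complexity analysis.

Every trial satisfies $m_k(s,\rho)\le0$, by definition at Step 4 and by comparison with $s=0$ at Step 2. The first lemma says that the boundary step $u$ inherits this property from the discarded trial $(\rho',v)$.

**Lemma 3.1.** *The vector $u$ in (5) satisfies $m_k(u,\rho')\le0$.*

*Proof.* In an orthonormal basis of $S$ that diagonalizes $H_S$, write $T_k(s)=\sum_j(\gamma_js_j+\frac12\lambda_js_j^2)$. Put $\sigma'=3\rho'\|v\|\le\sigma$. Since $v$ minimizes $m_k(\cdot,\rho')$ on $S$, it is a stationary point, and reversing the sign of $v_j$ cannot lower the model. Together with (5), these two facts give

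$$(\lambda_j+\sigma')v_j=-\gamma_j=(\lambda_j+\sigma)u_j,\qquad \gamma_jv_j\le0 .$$

If $\gamma_j\ne0$, it follows that $0<\lambda_j+\sigma'\le\lambda_j+\sigma$. If $\gamma_j=0$, then $u_j=0$ by (5). In both cases $|u_j|\le|v_j|$ and $\gamma_ju_j\le0$. Therefore

$$T_k(u)=\tfrac12\sum_j\gamma_ju_j-\tfrac{\sigma}{2}\|u\|^2\le-\tfrac32\rho'\|v\|\,\|u\|^2\le-\rho'\|u\|^3. \qquad ∎$$

**Lemma 3.2.** *Under Assumption A1 and (8), every trial that is tested and fails (3) has $\rho<L+\alpha$. At Step 5, we have $\rho_k\le\tau_2(L+\alpha)$ if the iteration is leaving, and $\rho_k\le\rho_{\max}$ if it is inner.*

*Proof.* If a step $s$ covered by A1 violates (3) and satisfies $m_k(s,\rho)\le0$, then

$$-\alpha\|s\|^3<f(x^k+s)-f(x^k)\le(L-\rho)\|s\|^3, \tag{9}$$

so $\rho<L+\alpha$. This proves the first claim.

Suppose that $\rho_k>\tau_2(L+\alpha)$. By (8), $\rho_k>\tau_2\rho_{\min}$, so the accepted trial has a predecessor $(\rho',v)$ with $\rho'\ge\rho_k/\tau_2>L+\alpha$. By the first claim, that predecessor was not discarded for failing (3). Hence the iteration is inner and $x^k+v\notin F$.

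If also $\rho_k>M$, then Step 3 computed $u$ and found $f(x^k+u)\ge f(x^k)$. Here $u\neq0$, because $x^k\notin\partial F$, so $u$ violates (3). By Lemma 3.1, (9) applies to $(\rho',u)$ and gives $\rho'<L+\alpha$, a contradiction. Thus $\rho_k\le M$. ∎

**Theorem 3.1.** *Let $\{x^k\}$ be generated by Algorithm 2.1, and let Assumptions A1–A3 hold with $L$ chosen as in (8). Given $\varepsilon>0$ and $f_{\rm target}<f(x^0)$, define*

$$B=\frac{f(x^0)-f_{\rm target}}{\alpha}\Big(\frac{c}{\varepsilon}\Big)^{3/2}.$$

*(a) Condition (2) holds for at most $(q+2)\lceil B\rceil$ consecutive values of $k$. In particular, some $k\le(q+2)\lceil B\rceil$ satisfies $f(x^k)\le f_{\rm target}$ or $\|g_P(x^{k+1})\|<\varepsilon$.*

*(b) Each iteration evaluates $f$ at no more than $J+\lceil\log_{\tau_1}(\rho_{\max}/\rho_{\min})\rceil+2$ new points.*

*(c) If $\{f(x^k)\}$ is bounded below, then $g_P(x^{k+1})\to0$ along a set $K$ that contains at least one of any $q+2$ consecutive indices.*

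*Proof.* Let $K$ consist of the leaving iterations, together with the inner iterations that stay in their face and are followed by another inner iteration.

If $q+2$ consecutive iterations were outside $K$, they would all be inner, so each of the first $q+1$ would end on the boundary of its face. Each of these would activate a new constraint and release none. As there are only $q$ constraints, $K$ contains one of any $q+2$ consecutive indices.

Every $k\in K$ executes Step 5. If the iteration is leaving, nonexpansiveness of $P_D$, (7), and (6) give

$$\|g_P(x^{k+1})\|\le\theta\|s^k\|^2+\|g(x^{k+1})-\nabla m_k(s^k,\rho_k)\|\le(\theta+L+3\rho_k)\|s^k\|^2 .$$

If it is inner, then (4) holds at $x^{k+1}\in F$, so nonexpansiveness of $P_{\bar F}$ and A2 give

$$r\|g_P(x^{k+1})\|\le\|\bar g(x^{k+1})\|\le\|P_Sg(x^{k+1})\|\le(L+3\rho_k)\|s^k\|^2 .$$

In both cases $\|g_P(x^{k+1})\|\le c\|s^k\|^2$ by Lemma 3.2. Thus, by (3),

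$$f(x^k)-f(x^{k+1})\ge\alpha\big(\|g_P(x^{k+1})\|/c\big)^{3/2}\qquad\text{for all }k\in K. \tag{10}$$

No iteration increases $f$, so summing (10) proves (c).

For (a), put $N=(q+2)\lceil B\rceil$ and suppose that (2) holds for $k=\ell,\dots,\ell+N-1$. At least $\lceil B\rceil$ of these iterations lie in $K$. By (10), each of those lowers $f$ by at least $(f(x^0)-f_{\rm target})/B$. Hence $f(x^{\ell+N})\le f_{\rm target}$, and (2) fails at $k=\ell+N$.

For (b), put $E=\lceil\log_{\tau_1}(\rho_{\max}/\rho_{\min})\rceil\ge1$. The $i$th positive value of $\rho$ in an iteration is at least $\tau_1^{i-1}\rho_{\min}$. If its trial is tested and fails (3), Lemma 3.2 gives $\tau_1^i\rho_{\min}<\tau_1(L+\alpha)\le\rho_{\max}$, so $i\le E-1$. Counting $\rho=0$, at most $E$ tests fail. The remaining evaluations are at most one successful test, one at Step 3, and $J$ at Step 2.1. ∎

If $f_{\rm target}\ge f(x^0)$, no iteration satisfies (2), so nothing is lost by excluding that case. The next two results are by-products of the proof.

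**Corollary 3.1.** *In Theorem 3.1, $q+2$ may be replaced by $n+1$. Consequently, if $q\ge n$ and $B\ge n+1$, then (2) holds for at most $\lfloor(q+2)B\rfloor$ consecutive iterations.*

*Proof.* Suppose that $k,\dots,k+n$ are all outside $K$. These iterations are inner, and each of the first $n$ lowers the dimension of the face. Hence $F(x^{k+n})$ is a single point. Iteration $k+n$ therefore accepts $s=0$, and the next iteration is inner as well. So $k+n\in K$, a contradiction. The rest of the proof of Theorem 3.1 is unchanged. Finally, if $q\ge n$ and $B\ge n+1$, the integer $(n+1)\lceil B\rceil$ is at most $(n+1)(B+1)\le(q+2)B$. ∎

**Corollary 3.2.** *Modify Steps 2.1 and 3 so that a boundary point is accepted exactly when the step to it satisfies (3). Then Theorem 3.1 remains valid. If, in addition to its hypotheses, $\{f(x^k)\}$ is bounded below and $g$ is uniformly continuous on $D$, then $g_P(x^k)\to0$.*

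*Proof.* The only property of a refused $u$ that came from the acceptance rule was that it violates (3). The proofs above therefore still apply. Every step now satisfies (3), so $x^{k+1}-x^k\to0$. The map $g_P$ is uniformly continuous on $D$, and every index is within $q+1$ of $K$. The limit in Theorem 3.1(c) thus extends to the whole sequence. ∎

## 4. A box-constrained example.

We now show that, for the unmodified method, the word "consecutive" cannot be removed from Theorem 3.1(a), and the subsequence cannot be removed from Theorem 3.1(c). The reason is that Step 2.1 may jump to a point with a large projected gradient while barely lowering $f$.

**Proposition 4.1.** *Let $D=[0,1]^3$ and $f(x)=x_1(x_1-x_2)$. Take $\alpha=\theta=L=M=J=1$, $r=3/4$, $\tau_1=\tau_2=2$, and $\rho_{\min}=1/100$. Algorithm 2.1 can generate a sequence that satisfies Assumptions A1–A3, has $f(x^k)>0$ for all $k$, and has $\|g_P(x^k)\|=1/\sqrt2$ for infinitely many $k$.*

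*Proof.* Let $0<t\le1/8$ and $\delta=t^3$. We show that three successive iterations can be

$$x=(t,0,0)\ \to\ y=(2\delta,\delta,\delta)\ \to\ z=(\tfrac12,\tfrac12-3\delta^2,0)\ \to\ x'=(\delta,0,0).$$

The objective values at these points are $t^2>2\delta^2>\frac32\delta^2>\delta^2>0$.

At $x$ we have $g(x)=(2t,-t,0)$, $g_P(x)=(-t,t,0)$, and $\bar g(x)=(-t,0,0)$. Since $1/\sqrt2<r$, the iteration is leaving. Take $\rho=0$ and $s=y-x$, so that

$$\|s\|^2=t^2-4t^4+6t^6\in[t^2/2,\ t^2].$$

Because $f$ is quadratic,

$$m_k(s,0)=f(y)-f(x)=2t^6-t^2\le-t^3\le-\|s\|^3,$$

and the trial is accepted. Moreover, $\nabla m_k(s,0)=g(y)=(3\delta,-2\delta,0)$ has norm at most $4t^3\le t^2/2\le\|s\|^2$, which gives (7).

The point $y$ is interior, so $\bar g(y)=g_P(y)$. The face of $z$ is $(0,1)^2\times\{0\}$, and $z-g(z)=(-3\delta^2,1-3\delta^2,0)$. Hence $\bar g(z)=g_P(z)=(-\frac12,\frac12,0)$. The iterations at $y$ and $z$ are therefore inner.

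At both points, $S$ contains $d=(2,4,0)$, and $\frac12d^THd=-4$. Thus $T_k$ has no minimizer on $S$, and the first trial uses $\rho=1/50$. For one choice of sign,

$$m_k(\pm d,\rho)\le-4+20^{3/2}/50<-2 .$$

On the other hand, $|f|\le1$ on $D$, so every feasible step has $m_k(s,\rho)\ge f(x^k+s)-f(x^k)\ge-2$. The first trial point therefore lies outside $D$. Step 2.1 may then choose $w=z\in\partial F(y)$ at $y$, and $w=x'\in\partial F(z)$ at $z$. Both choices lower $f$ and are accepted.

Start with $t=1/8$ and repeat the cycle, each time replacing $t$ by $t^3$. Assumption A1 and (6) hold because $f$ is quadratic. Assumption A2 holds because no inner iteration executes Step 5. Every cycle contains a point $z$ with $\|g_P(z)\|=1/\sqrt2$. ∎

For this sequence, with $f_{\rm target}=-1$ and $\varepsilon=1/2$, condition (2) holds infinitely often. Also, $g_P(x^k)$ does not tend to zero, although $\{f(x^k)\}$ is bounded below.

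The same sequence explains the change in rounding. Take $\varepsilon=\|g_P(x^1)\|>0$, and take $f_{\rm target}<f(x^0)$ so close to $f(x^0)$ that $\lfloor(q+2)B\rfloor=0$. Condition (2) still holds at $k=0$.

## 5. Conclusions.

Under Assumptions A1–A3, the $O(\varepsilon^{-3/2})$ complexity of the method of Birgin and Martínez can be proved without the theory of global minimizers of cubic models. A step with a nonpositive model value can fail the descent test only if $\rho<L+\alpha$. Lemma 3.1 brings the auxiliary boundary step under this rule, and the rule yields both the bound on the accepted parameters and the bound on evaluations.

The example of Section 4 uses the freedom to choose $w$ at Step 2.1. We leave open whether the total count and the full limit stated in [4] hold when $J=0$, or when $w$ must be the projection of the trial point.

## REFERENCES

[1] V. S. Amaral, R. Andreani, E. G. Birgin, D. S. Marcondes, and J. M. Martínez, *On complexity and convergence of high-order coordinate descent algorithms for smooth nonconvex box-constrained minimization*, arXiv:2009.01811, 2020.

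[2] A. Ben-Tal and M. Teboulle, *Hidden convexity in some nonconvex quadratically constrained quadratic programming*, Mathematical Programming, 72 (1996), pp. 51–63.

[3] E. G. Birgin, G. N. Grapiglia, and D. S. Marcondes, *Active-set Newton-MR methods for nonconvex optimization problems with bound constraints*, arXiv:2508.20967, 2025.

[4] E. G. Birgin and J. M. Martínez, *On regularization and active-set methods with complexity for constrained optimization*, manuscript submitted April 24, 2017. Journal version: SIAM Journal on Optimization, 28 (2018), pp. 1367–1395, doi:10.1137/17M1127107.

[5] Y. Carmon and J. C. Duchi, *Gradient descent efficiently finds the cubic-regularized non-convex Newton step*, arXiv:1612.00547, 2016.

[6] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Adaptive cubic regularisation methods for unconstrained optimization. Part I: motivation, convergence and numerical results*, Mathematical Programming, 127 (2011), pp. 245–295.

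[7] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *An adaptive cubic regularization algorithm for nonconvex optimization with convex constraints and its function-evaluation complexity*, Tech. Report RAL-TR-2009-006, Rutherford Appleton Laboratory, 2009.

[8] Y. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Mathematical Programming, 108 (2006), pp. 177–205.
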